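# Weight Design for Distributed Unbalanced Optimization Under Permanent Link Failures

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distributed projected subgradient algorithm with a row stochastic matrix is regarded as robust to broken links, because a receiver can renormalize its weights. However, if links break permanently after the Perron vector has been learned, the algorithm minimizes a reweighted objective. This paper asks how small the reweighting can be made by choosing the link weights in advance for a known digraph. We prove that every $\kappa$-arc-connected digraph has weights for which any $r<\kappa$ such failures discard at most a fraction $r/\kappa$ of the total weight of the local costs. The value $r/\kappa$ is exactly optimal over this class of digraphs. For Lipschitz convex costs, one of them strongly convex, and compact nonidentical constraints, the limiting error is at most $r/\kappa$ times the trivial bound, which is minimax optimal within a factor of two. With equal weights, one failure can bring the error arbitrarily close to the trivial bound, for every $\kappa$. Finally, we give digraphs on which no weights protect every individual agent, and on which the discarded-fraction guarantee with $\kappa\ge4$ forces exponentially slow information flow.**

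***Index Terms*—Distributed optimization, row stochastic, link failure, Perron vector, arborescence packing.**

## I. Introduction

Distributed optimization lets networked agents minimize a sum of private costs over an intersection of private constraint sets [1]. On a digraph, row stochastic mixing is easy to implement, but it gives agent $i$ an influence proportional to the entry $\sigma_i$ of the left Perron vector. Mai and Abed [2] compensated by dividing each local step by a running estimate of $\sigma_i$. Huang, Fan, and Cheng [3] studied this distributed projected subgradient (DPSG) algorithm for strongly convex problems. They emphasized its tolerance of broken links and reported that deleting a link did not affect its convergence.

Their experiment uses the damaged digraph as the communication graph. A link that breaks during the run has a different effect. The estimates have by then agreed on the old Perron vector, and no row stochastic matrix can move them. The algorithm still converges, but in general to a wrong point. Since [3] also stresses the freedom of receivers to assign weights, it is natural to ask: *can the weights be chosen so that no small set of failures does much harm?*

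One alternative is to change the algorithm. The estimator can be restarted repeatedly, and Liang, Song, and Yuan [4] give a protocol that is exact on time-varying digraphs for smooth unconstrained problems. Both remedies keep an $N$-dimensional auxiliary vector in circulation, where $N$ is the number of agents. We study what a fixed choice of weights achieves with no such exchange.

For a given Markov chain, Como and Fagnani [5] bound the effect of changing a few rows in terms of mixing and hitting times. Gaitonde and Mossel [6] study recovery of the stationary distribution from a corrupted chain. Weights have also been optimized under random link failures, for consensus speed [7] and for first passage times [8]. Table I compares these settings. To our knowledge, no earlier result controls the Perron vector of a general digraph under worst-case failures through connectivity alone.

TABLE I. RELATED WORKS ON CHANGES IN THE NETWORK

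| Works | Change | Auxiliary data per message | Conclusion |
|---|---|---|---|
| [2], [3] | none during the run | $N$ numbers | exact optimum |
| [4] | switching links | $N$ numbers | exact stationarity |
| [5] | rows of a given chain | – | mixing and hitting time bound |
| [7], [8] | random failures | – | weights optimized for speed |
| This work | any $r<\kappa$ permanent failures | none if $\sigma$ is preset | discarded fraction at most $r/\kappa$ |

The contributions are as follows.

1) On every $\kappa$-arc-connected digraph, one choice of weights limits the discarded fraction to $r/\kappa$, simultaneously for all sets of $r<\kappa$ permanent failures. A polynomial number of offline multiplicative updates attains $(1+\epsilon)r/\kappa$.
2) The bound $r/\kappa$ is the exact minimax value. The lower bound holds even if the affected receivers redesign their rows after the failure. Equal weights admit no nontrivial guarantee at any connectivity.
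3) The guarantee is an average over agents. On bidirectional graphs, every agent can be protected to within $2r/\kappa$. We prove that no bound of this kind holds on general digraphs, and that even the average guarantee can require exponential hitting times.

Our potential function and update rule adapt the maximum entropy method of Asadpour et al. [9] for undirected spanning trees. The new point is that a single weight vector controls the arborescences of all $N$ roots on average, and that this average governs DPSG. Tree formulas were used for perturbation bounds in [10], and disjoint arborescences for failover routing in [11]. Judging a faulty execution by the weights it places on the local costs follows Su and Vaidya [12].

Section II collects preliminaries, and Section III presents the model and the design. Section IV proves the results. Section V gives examples, and Section VI concludes.

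## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $P_\Omega$ for the projection onto $\Omega$, and $\mathbf 1$ for the all-ones vector. For index sets $A$ and $B$, $\sigma_A$ is a subvector of $\sigma$ and $W_{AB}$ is a submatrix of $W$.

### B. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple digraph with $\mathcal V=\{1,\dots,N\}$. An arc $(i,j)$ means that $i$ receives from $j$. We orient it from its *tail* $i$ to $j$, which is the direction in which the associated Markov chain moves.

*Assumption 1:* $\mathcal G$ is $\kappa$-arc-connected with $\kappa\ge2$. That is, at least $\kappa$ arcs leave every nonempty proper subset of $\mathcal V$.

A *weighting* $a$ consists of positive numbers $a_e$, $e\in\mathcal E$, and positive self-weights $a_{ii}$. All other $a_{ij}$ are zero. It defines the row stochastic matrix
$$W=[w_{ij}],\qquad w_{ij}=a_{ij}/d_i,\qquad d_i=\sum_j a_{ij},$$
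whose normalized left Perron vector is $\sigma$. *Equal weights* means that all these positive numbers are $1$.

When a set $F\subset\mathcal E$ with $|F|<\kappa$ fails, its weights become zero and the rows are renormalized. We denote the results by $a^F$, $W^F$, and $\sigma^F$. The matrix $W^F$ is irreducible and has a positive diagonal.

A *$k$-arborescence* is an acyclic arc set with exactly one arc leaving each $i\ne k$ and none leaving $k$. Define
$$\tau_k(a)=\sum_{k\text{-arborescences }T}\ \prod_{e\in T}a_e,\qquad Z_k(a)=d_k\,\tau_k(a).$$

*Lemma 1 (Markov chain tree theorem [13]):* The entry $\sigma_k$ is proportional to $\sum_T\prod_{e\in T}w_e$, summed over $k$-arborescences. Equivalently, $\sigma_k=Z_k(a)/\sum_lZ_l(a)$.

*Lemma 2 (Edmonds [14]):* Under Assumption 1, for every $k$ there are $\kappa$ pairwise arc-disjoint $k$-arborescences.

*Lemma 3:* Let $W$ be irreducible and stochastic, with stationary distribution $\sigma$.

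a) Let $J(u,v)$ be the probability that the chain started at $u$ visits $v\neq u$ before returning to $u$. Then $\sigma_uJ(u,v)=\sigma_vJ(v,u)$.

b) If all arcs entering a set $A$ have the same tail $u\notin A$, then $\sigma_A^{\mathrm T}=\sigma_uW_{uA}(I-W_{AA})^{-1}$.

*Proof:* Part a) is the balance equation of the chain observed only on $\{u,v\}$. Part b) is the stationarity equation restricted to $A$. $\square$

## III. Problem Formulation and Algorithm

### A. Problem Formulation

The agents wish to solve
$$\min_{\zeta\in\Omega}\ \psi(\zeta):=\sum_{i\in\mathcal V}\psi_i(\zeta),\qquad \Omega=\bigcap_{i\in\mathcal V}\Omega_i. \tag{1}$$

*Assumption 2:* The sets $\Omega_i\subset\mathbb R^m$ are compact and convex, and $\Omega$ is nonempty with diameter at most $D$. Each $\psi_i:\mathbb R^m\to\mathbb R$ is convex and is $L$-Lipschitz on $\Omega$. At least one $\psi_i$ is strongly convex.

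Let $\mu>0$ be a strong convexity modulus of $\psi$, let $\varpi^*$ solve (1), and put $\psi^*=\psi(\varpi^*)$. Every feasible point has error at most $NLD$, which we call the *trivial bound*.

The DPSG algorithm [2], [3] is
$$\zeta_i(t+1)=P_{\Omega_i}\Big\{\sum_jw_{ij}(t)\zeta_j(t)-\alpha(t)\frac{g_i(t)}{y_{ii}(t)}\Big\}, \tag{2}$$
$$y_i(t+1)=\sum_jw_{ij}(t)y_j(t). \tag{3}$$
Here $g_i(t)\in\partial\psi_i(\sum_jw_{ij}(t)\zeta_j(t))$, $y_i(0)$ is the $i$th unit vector of $\mathbb R^N$, and $y_{ii}$ is the $i$th entry of $y_i$. The steps are positive, with $\alpha(t)\to0$ and $\sum_t\alpha(t)=\infty$.

*Assumption 3:* $W(t)=W$ for $t<t_0$ and $W(t)=W^F$ for $t\ge t_1$, where $t_0\le t_1$ and $|F|\le r<\kappa$. In between, $W(t)$ is any row stochastic matrix with positive diagonal.

Define
$$\omega^F_k=\frac{\sigma_k^F}{\sigma_k},\qquad \eta=\max_{j,k}\Big|\frac{[W^{t_0}]_{jk}}{\sigma_k}-1\Big|.$$
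The number $\eta$ decays geometrically in $t_0$.

*Remark 1:* A designer who knows $W$ may instead preset $y_i(0)=\sigma$. Then (3) is constant and need not be executed. All results below hold for this variant with $\eta=0$, whenever the failures occur.

For a positive vector $\omega$, we use two scale-invariant measures:
$$\Delta(\omega)=\frac1N\sum_k\Big(1-\frac{\omega_k}{\max_l\omega_l}\Big),\qquad \Lambda(\omega)=\min_{c\ge0}\frac1N\sum_k|1-c\,\omega_k|.$$
Clearly $0\le\Lambda\le\Delta<1$. We call $\Delta$ the *discarded fraction*: up to scale, $\sum_k\omega_k\psi_k$ is obtained from $\psi$ by removing total weight $N\Delta$ from its $N$ unit coefficients. The next lemma shows that $\Lambda$ is the worst-case objective error relative to the trivial bound.

*Lemma 4:* Let Assumption 2 hold and let $z$ minimize $\sum_k\omega_k\psi_k$ on $\Omega$. Then
$$\psi(z)-\psi^*\le\min\big\{NLD\,\Lambda(\omega),\ 2N^2L^2\Lambda(\omega)^2/\mu\big\}. \tag{4}$$
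For given $\omega$, $L$, and $D$, the supremum of $\psi(z)-\psi^*$ over all such problems equals $NLD\,\Lambda(\omega)$.

*Proof:* Since $\sum_k\omega_k(\psi_k(z)-\psi_k(\varpi^*))\le0$, every $c\ge0$ satisfies
$$\psi(z)-\psi^*\le\sum_k(1-c\,\omega_k)\big(\psi_k(z)-\psi_k(\varpi^*)\big).$$
Hence $\psi(z)-\psi^*\le NL\Lambda\|z-\varpi^*\|$. Combining this with $\|z-\varpi^*\|\le D$ and $\frac\mu2\|z-\varpi^*\|^2\le\psi(z)-\psi^*$ gives (4).

Linear programming duality gives
$$N\Lambda(\omega)=\max\Big\{\sum_k\xi_k:\ |\xi_k|\le1,\ \omega^{\mathrm T}\xi\le0\Big\}. \tag{5}$$
Take a nearly optimal $\xi$ that satisfies all these constraints strictly. Let $m=1$, $\Omega_k=[0,D]$, and $\psi_k(\zeta)=L\xi_k\zeta$, and add $\mu\zeta^2/2$ to $\psi_1$. For small $\mu$, Assumption 2 holds and $z=D$. Then $\psi(z)-\psi^*\ge\psi(D)-\psi(0)\ge LD\sum_k\xi_k$. $\square$

### B. Algorithm Design

Fix a positive probability vector $q$. The main case is $q=\mathbf 1/N$. Put
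$$s_k(F)=\frac{Z_k(a^F)}{Z_k(a)},\qquad p_k(e)=1-s_k(\{e\}),\qquad \ell(e)=\sum_kq_k\,p_k(e).$$
We call $\ell(e)$ the *load* of $e$. Each $\tau_k$ is a Laplacian minor, so loads are computed from determinants. Given $\epsilon\in(0,1]$, the weights are designed offline as follows.

> **Load balancing.** Start from equal weights. While some arc has $\ell(e)>(1+\epsilon)/\kappa$, divide its weight $a_e$ by $1+\epsilon$.

*Lemma 5:* For every weighting and every $|F|<\kappa$:

a) The vector $\omega^F$ is a positive multiple of $s(F)$.

b) $0\le1-s_k(F)\le\sum_{e\in F}p_k(e)$.

c) Multiplying $a_e$ by $c>0$ multiplies $Z_k$ by $1-(1-c)p_k(e)$.

*Proof:* Part a) follows from Lemma 1. No arc with tail $k$ occurs in $\tau_k$, so $Z_k$ is a sum of square-free monomials. Draw one monomial with probability proportional to its value. Then $p_k(e)$ is the probability that it contains $a_e$, and $s_k(F)$ is the probability that it contains no $a_e$ with $e\in F$. Part b) is the union bound, and c) follows by separating the monomials that contain $a_e$. $\square$

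## IV. Convergence Results

We first identify the limit of DPSG. We then bound its error under the designed weights and show that the design is minimax optimal.

*Theorem 1:* Let Assumptions 1–3 hold. Then $y_{kk}(t)\to\nu_k>0$ with $|\nu_k/\sigma_k-1|\le\eta$. Every $\zeta_i(t)$ converges to the minimizer $z$ of $\sum_k\tilde\omega_k\psi_k$ on $\Omega$, where $\tilde\omega_k=\sigma_k^F/\nu_k$. Moreover,
$$|\Lambda(\tilde\omega)-\Lambda(\omega^F)|\le2\eta,\qquad|\Delta(\tilde\omega)-\Delta(\omega^F)|\le2\eta. \tag{6}$$

*Proof:* *Step 1: The estimates.* The vector $y_i(t)^{\mathrm T}$ is row $i$ of $W(t-1)\cdots W(0)$. Thus $y_{ii}(t)>0$, and
$$y_i(t)^{\mathrm T}\to\nu^{\mathrm T}:=(\sigma^F)^{\mathrm T}W(t_1-1)\cdots W(0).$$
The vector $\nu$ is positive because all diagonals are positive. It is a convex combination of the rows of $W^{t_0}$, so $c_k:=\nu_k/\sigma_k$ satisfies $|c_k-1|\le\eta$.

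For (6), we may assume $\eta<1$. Since $\omega_k^F=c_k\tilde\omega_k$, we have $1-c\,\omega_k^F=c_k(1-c\,\tilde\omega_k)+1-c_k$. Therefore
$$(1-\eta)\Lambda(\tilde\omega)-\eta\le\Lambda(\omega^F)\le(1+\eta)\Lambda(\tilde\omega)+\eta.$$
Also, $1-\Delta$ is the mean entry divided by the largest entry. Each of its two values is thus at least $\frac{1-\eta}{1+\eta}\ge1-2\eta$ times the other. This proves (6).

*Step 2: A descent inequality.* For $x\in X=\prod_i\Omega_i$, put $\bar x_i=\sum_jw^F_{ij}x_j$ and
$$V=\sum_i\sigma_i^F\|x_i-z\|^2,\quad S=\sum_{i,j}\sigma_i^Fw_{ij}^F\|x_j-\bar x_i\|^2,\quad H=\sum_i\tilde\omega_i\big(\psi_i(\bar x_i)-\psi_i(z)\big).$$
Stationarity of $\sigma^F$ gives $\sum_i\sigma_i^F\|\bar x_i-z\|^2=V-S$. Let $V_t,S_t,H_t$ be the values at $x=\zeta(t)$.

The costs and their subgradients are bounded on the convex hull of $\bigcup_i\Omega_i$. Nonexpansiveness of $P_{\Omega_i}$, the subgradient inequality, and Step 1 therefore yield
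$$V_{t+1}\le V_t-S_t-2\alpha(t)\big(H_t+o(1)\big). \tag{7}$$

*Step 3: Compactness.* If $S=0$, then $x_i=\bar x_i=x_j$ for every surviving arc $(i,j)$, because $w^F_{ii}>0$. All $x_i$ then equal one point of $\Omega$. Since $z$ is the unique minimizer, either $V=0$ or $H>0$.

Hence for each $\delta>0$ there is $c>0$ with $\max\{S,H\}\ge c$ on the compact set $\{x\in X:V\ge\delta\}$. For large $t$, (7) shows that $V_t\ge\delta$ implies $V_{t+1}\le V_t-c\,\alpha(t)$. In all cases, $V_{t+1}\le V_t+O(\alpha(t))$. The step-size conditions give $\limsup_tV_t\le\delta$, and $\delta$ is arbitrary. $\square$

*Remark 2:* If $t_0=t_1=0$ and (3) starts from the unit vectors, then $\nu=\sigma^F$ and $z=\varpi^*$. This agrees with the experiment in [3]. For late failures, the limit is governed by $\omega^F$.

*Theorem 2:* Let Assumption 1 hold.

a) For every positive probability vector $q$, there is a weighting with $\ell(e)\le1/\kappa$ for all $e\in\mathcal E$.

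b) Load balancing stops after at most $4\kappa N\ln N/\epsilon^2$ updates, with $\ell(e)\le(1+\epsilon)/\kappa$ for all $e$.

c) For $q=\mathbf 1/N$, the weighting in a) satisfies
$$\Lambda(\omega^F)\le\Delta(\omega^F)\le|F|/\kappa\qquad\text{for all }|F|<\kappa. \tag{8}$$
If Assumptions 2 and 3 also hold, then with $\delta=r/\kappa+2\eta$,
$$\lim_{t\to\infty}\psi(\zeta_i(t))-\psi^*\le\min\big\{NLD\,\delta,\ 2N^2L^2\delta^2/\mu\big\}. \tag{9}$$
The weighting in b) satisfies the same bounds with $1/\kappa$ replaced by $(1+\epsilon)/\kappa$.

*Proof:* *Step 1: A coercive potential.* Set $a_{kk}=1$ and $a_e=\exp(-\theta_e)$ with $\theta\ge0$. Define
$$\Phi(\theta)=\sum_kq_k\ln Z_k(a)+\frac1\kappa\sum_{e\in\mathcal E}\theta_e.$$
Fix $k$ and take the $\kappa$ disjoint $k$-arborescences of Lemma 2. None uses an arc with tail $k$. One of them therefore has total $\theta$-length at most $\kappa^{-1}\sum_{e:\,\mathrm{tail}(e)\ne k}\theta_e$. Since $d_k\ge1$,
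$$\ln Z_k(a)\ge-\frac1\kappa\sum_{e:\,\mathrm{tail}(e)\ne k}\theta_e.$$
Averaging over $k$ with weights $q_k$ gives
$$\Phi(\theta)\ge\frac1\kappa\sum_eq_{\mathrm{tail}(e)}\,\theta_e\ge0. \tag{10}$$

*Step 2: Existence.* By (10), $\Phi$ attains its minimum on $\{\theta\ge0\}$. Every partial derivative is nonnegative at a minimizer. Lemma 5c) gives
$$\frac{\partial\Phi}{\partial\theta_e}=\frac1\kappa-\ell(e),$$
which proves a).

*Step 3: Termination.* An update increases $\theta_e$ by $\ln(1+\epsilon)$. By Lemma 5c), it changes $\Phi$ by
$$\sum_kq_k\ln\Big(1-\frac{\epsilon\,p_k(e)}{1+\epsilon}\Big)+\frac{\ln(1+\epsilon)}\kappa\le-\frac{\epsilon\,\ell(e)}{1+\epsilon}+\frac{\ln(1+\epsilon)}\kappa<-\frac{\epsilon^2}{4\kappa}.$$
The last inequality uses $\ell(e)>(1+\epsilon)/\kappa$ and $\epsilon-\ln(1+\epsilon)\ge\epsilon^2/4$. Initially $Z_k\le N^N$, so $\Phi(0)\le N\ln N$. Together with (10), this proves b).

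*Step 4: Failures.* Lemma 5b) gives $s_k(F)\le1$ and
$$\sum_kq_k\big(1-s_k(F)\big)\le\sum_{e\in F}\ell(e)\le\frac{|F|}\kappa. \tag{11}$$
For uniform $q$, Lemma 5a) yields $\Delta(\omega^F)=\Delta(s(F))\le1-\frac1N\sum_ks_k(F)$, and (8) follows. Theorem 1 and Lemma 4 then give (9). The same argument applies to the weighting in b). $\square$

*Remark 3:* In [3], the strong convexity may come from a single agent $j$, and $q$ can be chosen to protect that agent. Let $q$ be the average of $\mathbf 1/N$ and the $j$th unit vector. Then (11) gives both $s_j(F)\ge1-2r/\kappa$ and $\Delta(\omega^F)\le2r/\kappa$.

The design also gives a statement about Markov chains that needs no mixing assumption.

*Corollary 1:* Under Assumption 1, for every positive probability vector $q$ there is a weighting with $\sigma=q$ such that
$$\sigma_k^F\le\frac\kappa{\kappa-|F|}\,q_k\qquad\text{for all }k\text{ and all }|F|<\kappa.$$
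In particular, $\sigma^F$ is within total variation distance $|F|/\kappa$ of $q$.

*Proof:* Take the weighting of Theorem 2a). Increase the self-weights until $d_k=Mq_k/\tau_k$ for one large constant $M$. Then $\sigma=q$ by Lemma 1.

If $e$ has tail $k$, then $p_k(e)=a_e/d_k$ decreases. Otherwise $p_k(e)$ is unchanged. Thus (11) still holds, and
$$\sigma_k^F=\frac{q_ks_k(F)}{\sum_lq_ls_l(F)}\le\frac{q_k}{1-|F|/\kappa}.$$
Equivalently, $\sigma_k^F-q_k\le\sigma_k^F|F|/\kappa$. Summing the positive parts gives the total variation bound. $\square$

To state optimality, define for $1\le r<\kappa$
$$\Delta^*(\kappa,r)=\sup_{\mathcal G}\ \inf_a\ \max_{|F|\le r}\Delta(\omega^F),$$
where $\mathcal G$ ranges over all $\kappa$-arc-connected digraphs. Define $\Lambda^*(\kappa,r)$ in the same way.

*Theorem 3:* Let $1\le r<\kappa$.

a) We have
$$\Delta^*(\kappa,r)=\frac r\kappa,\qquad\frac r{2\kappa-r}\le\Lambda^*(\kappa,r)\le\frac r\kappa.$$
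The lower bounds remain true if each receiver that loses a link may choose any new row on its surviving links and itself, provided that the matrix stays irreducible.

b) With equal weights, the supremum of $\Lambda(\omega^{\{e\}})$ over $\kappa$-arc-connected digraphs and their arcs is $1$.

*Proof:* The upper bounds are (8).

*Step 1: Construction.* We build a bidirectional graph $\mathcal H$. Take hubs $u,v$ and disjoint sets $A,B$ of at least $\kappa$ further vertices each. Make $A\cup\{u\}$ and $B\cup\{v\}$ cliques.

For $b=1,\dots,\kappa$, add a *route* as follows. Take new vertices $z_1^b,\dots,z^b_{n_b}$ and put $z_0^b=u$. Complete each pair $z^b_{h-1},z^b_h$ to a clique of size $\kappa+1$ with new vertices. Finally, join $g_b:=z^b_{n_b}$ to $v$.

A cut that splits a clique has at least $\kappa$ arcs in each direction. The only other cut is crossed by the $\kappa$ edges $\{g_b,v\}$. Hence $\mathcal H$ is $\kappa$-arc-connected.

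*Step 2: The ratio of the hubs.* Fix any weighting. Write $J(u,v)=\sum_bJ_b$ and $J(v,u)=\sum_bK_b$ according to the route used. Let $F=\{(g_b,v):b\in I\}$ with $|I|<\kappa$. Only the rows of these $g_b$ change.

For $b\notin I$, both $J_b$ and $K_b$ are unchanged. For $b\in I$, $J_b$ becomes zero. Also, $K_b$ becomes $w_{vg_b}\ge K_b$, because a walk entering this route can leave it only at $u$. These facts hold for any admissible new rows. By Lemma 3a),
$$\frac{\omega^F_v}{\omega^F_u}\le1-\frac{\sum_{b\in I}J_b}{\sum_bJ_b}. \tag{12}$$
By Lemma 3b), $\omega^F$ is constant on $A\cup\{u\}$ and on $B\cup\{v\}$.

*Step 3: From the ratio to the loss.* Suppose $\omega_v^F/\omega_u^F\le1-\delta$ for a fixed $\delta\in(0,1)$. Keep the routes fixed and let $|B|\to\infty$. With $|A|=\kappa$, we get
$$\Delta(\omega^F)\ge\delta|B|/N\to\delta.$$
With $|A|=\lceil(1-\delta)|B|\rceil$, the vector $\xi$ equal to $1$ on $B$, $-1$ on $A$, and $0$ elsewhere is feasible in (5). Hence
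$$\Lambda(\omega^F)\ge\frac{|B|-|A|}N\to\frac\delta{2-\delta}.$$
For a), let $I$ index the $r$ largest $J_b$. By (12), $\delta=r/\kappa$ works for every weighting.

*Step 4: Equal weights.* With equal weights, $d_uJ_b$ is the effective conductance of route $b$ between $u$ and $v$ [15]. The resistance between two vertices of a clique of size $\kappa+1$ is $2/(\kappa+1)$. Therefore
$$d_uJ_b=\frac{\kappa+1}{\kappa+1+2n_b}. \tag{13}$$
Take $n_1=1$, $n_2=\dots=n_\kappa=n$, and $I=\{1\}$. The right side of (12) does not depend on $A$ or $B$ and tends to zero as $n\to\infty$. Step 3 with $\delta\to1$ proves b). $\square$

*Remark 4:* Deleting one arc inside a large $B$ makes $\mathcal H$ unbalanced and affects none of these arguments. Part a) also shows that the factor $\kappa/(\kappa-|F|)$ in Corollary 1 is optimal, since $\max_k\omega_k^F=1/(1-\Delta(\omega^F))$ when $\sigma$ is uniform.

Theorem 2 allows a few agents to lose most of their weight, and it says nothing about speed. On general digraphs, both limitations are necessary.

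*Theorem 4:*

a) If $\mathcal G$ satisfies Assumption 1 and is bidirectional, some weighting gives $1-2|F|/\kappa\le s_k(F)\le1$ for every $k$ and every $|F|<\kappa$.

For every $\kappa\ge2$ and even $n\ge2$, there is a $\kappa$-arc-connected digraph with $N=2\kappa(\kappa+1)n+4$ agents, an agent $u$, and a set $B$ of $N/2$ agents, with the following properties.

b) Every weighting has an arc $e$ with $\max_k\omega_k^{\{e\}}/\min_k\omega_k^{\{e\}}>n/2$.

c) Every weighting with $\Delta(\omega^{\{e\}})\le1/4$ for all $e$ satisfies $\sum_{k\in B}[W^t]_{uk}\le t\,2^{-n}$ for all $t$.

*Proof:* *Step 1: Bidirectional graphs.* This step is essentially the undirected maximum entropy argument of [9]. Minimize $\Phi$ over symmetric $\theta\ge0$. For opposite arcs $e=(i,j)$ and $\bar e=(j,i)$, optimality gives $\ell(e)+\ell(\bar e)\le2/\kappa$.

For symmetric weights, $k$-arborescences correspond to undirected spanning trees of the same weight. Let $\rho$ be the probability that the weighted random spanning tree contains $\{i,j\}$. Then $p_k(e)+p_k(\bar e)\ge\rho$ for all $k$, so $\rho\le2/\kappa$. Moreover, $p_k(e)\le\rho$ for $k\ne i$.

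Now raise all self-weights to $\kappa$. This leaves $p_k(e)$ unchanged for $k\neq i$ and gives $p_i(e)=a_e/d_i\le1/\kappa$. Lemma 5b) proves a).

*Step 2: Construction.* Take hubs $u,v$ and $\kappa$ internally disjoint directed paths
$$u=x_0\to x_1\to\dots\to x_n\to x_{n+1}=v.$$
For each inner vertex $x$, add a bidirectional clique $Q_x$ of $\kappa$ new vertices, with arcs $(x,k)$ and $(k,u)$ for all $k\in Q_x$. Add a set $B$ of $\kappa(\kappa+1)n+2$ new vertices and make $B\cup\{v\}$ a bidirectional clique. Add an arc from every vertex of $B$ to every inner vertex.

There are $\kappa$ arc-disjoint paths from $u$ to $v$, between any two vertices of $B\cup\{v\}$, from $v$ to each inner vertex $x$, from $x$ to each vertex of $Q_x$, and from each vertex of $Q_x$ to $u$. This relation is transitive by Menger's theorem, so the digraph is $\kappa$-arc-connected.

*Step 3: The effect of one failure.* Fix a weighting and call $\sigma_iw_{ij}$ the flow on $(i,j)$. On a given path, let $\phi_s$ be the flow on $(x_s,x_{s+1})$. Let $h_s$ be the total flow into $x_s$ from other vertices, which equals its total outflow. For $1\le s\le n$, put
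$$\beta_s=\phi_s/h_s,\qquad\gamma_s=\phi_{s-1}/h_s.$$

Let $e=(x_s,x_{s+1})$ fail, where $1\le s\le n$. Rescale the new stationary vector so that $\omega:=\omega^{\{e\}}$ has $\omega_v=1$. By Lemma 3b), $\omega=1$ on $B$, so the flows out of $B$ are unchanged.

A walk on a path reaches $v$ before $u$ only by following the path to its end. The failure therefore does not increase $J(u,v)$ or decrease $J(v,u)$, and Lemma 3a) gives $\omega_u\ge1$. By induction along the path, none of $h_1,\dots,h_s$ decreases.

All flow out of $x_s$ now enters $Q_{x_s}$, in unchanged proportions. If $s<n$, the vertex $x_{s+1}$ now receives flow only from $B$. Using Lemma 3b) for $Q_{x_s}$, we obtain
$$\omega_k\ge\frac1{1-\beta_s}\quad(k\in Q_{x_s}),\qquad\omega_{x_{s+1}}=1-\gamma_{s+1}\quad(s<n). \tag{14}$$

*Step 4: Proof of b).* Let $M$ be the largest value of $\max_k\omega_k/\min_k\omega_k$ over single failures. Since $\omega_v=1$, (14) gives $\beta_s\le1-1/M$ for $s\ge1$ and $\gamma_s\le1-1/M$ for $s\ge2$. On each path, put $j=n/2+1$ and
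$$\Gamma=\gamma_1\cdots\gamma_j,\qquad\Pi=\beta_j\cdots\beta_n.$$
Both products are at most $\exp(-n/(2M))$.

Consider the undamaged chain. By the definitions, $\phi_0\beta_1\cdots\beta_{j-1}=h_j\Gamma$. The path thus contributes exactly $\phi_0\beta_1\cdots\beta_n=h_j\Gamma\Pi$ to $\sigma_uJ(u,v)$.

Let $b_s=h_s-\phi_{s-1}$ be the flow from $B$ to $x_s$. By Lemma 3b), $b_s/\sigma_v$ is the probability that a walk from $v$ steps into $B$ and first leaves $B$ at $x_s$. Unrolling $h_s=\phi_{s-1}+b_s$ gives
$$\sum_{s\le j}b_s\,\beta_s\cdots\beta_{j-1}=h_j(1-\Gamma).$$
From $x_j$, the walk reaches $u$ before $v$ with probability $1-\Pi$. The path therefore contributes at least $h_j(1-\Gamma)(1-\Pi)$ to $\sigma_vJ(v,u)$.

By Lemma 3a), some path has $\Gamma\Pi\ge(1-\Gamma)(1-\Pi)$, that is, $\Gamma+\Pi\ge1$. Hence $2\exp(-n/(2M))\ge1$, and $M\ge n/(2\ln2)>n/2$.

*Step 5: Proof of c).* In Step 3, half of the agents have $\omega_k=1$. So (14) gives $\Delta(\omega)\ge\beta_s/2$, and the hypothesis forces $\beta_s\le1/2$ everywhere. Thus $J(u,v)\le2^{-n}$. A walk from $u$ must visit $v$ before $B$, and it starts at most $t$ excursions from $u$ in $t$ steps. The union bound proves c). $\square$

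## V. Examples

The following values are calculated directly from the results above.

First, take the complete digraph on three agents with equal weights. Let $\Omega_k=[-k,k+1]$ and $\psi_k(\zeta)=\frac12(\zeta-c_k)^2$ with $c=(0,3,0)$, so that $\varpi^*=1$. Failure of the arc $(1,2)$ gives $\sigma^F=(2,1,2)/5$. If the arc is absent from the start, DPSG converges to $1$. If it fails at any time $t_0\ge1$, then $\eta=0$ and DPSG converges to $3/5$.

Second, take $\mathcal H$ with $\kappa=10$, $n_1=1$, and $n_2=\dots=n_{10}=1000$. Table II bounds the smallest weight that the agents in $B$ retain, relative to those in $A$, over all single failures.

TABLE II. RETAINED WEIGHT AFTER THE WORST SINGLE FAILURE

| Weighting | $\min_e\omega_v^{\{e\}}/\omega_u^{\{e\}}$ | Reason |
|---|---|---|
| Equal weights | at most $117/2128<0.055$ | (12), (13) |
| Designed weights | at least $0.8$ | Theorem 4a) |
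| Any weights | at most $0.9$ | (12) |

## VI. Conclusion

Links that fail permanently after the Perron vector has been learned change the problem that DPSG solves. High connectivity alone does not limit this change, but high connectivity with designed weights does. The minimax discarded fraction is exactly $r/\kappa$, and the minimax objective error lies between $r/(2\kappa-r)$ and $r/\kappa$ times the trivial bound. We have not determined the exact constant for the objective error, or whether an $O(r/\kappa)$ objective error is always compatible with polynomial hitting times. Failure sets that keep switching also remain to be treated.
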